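\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, mathtools, cite}
\allowdisplaybreaks[3]

\newcommand{\T}{{\top}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\mathfrak{g}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
On Quartic Hamilton-Jacobi Equations\\ with No Differentially Algebraic Solution
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines a limit of the approach to the Hamilton-Jacobi equation (HJE) through holonomic first integrals.
A quadratic Hamiltonian in $n\ge2$ state variables is perturbed by the fourth power of one linear function.
Under explicit linear-algebraic conditions, it is proved that all local analytic solutions of the HJE satisfy exactly the same algebraic partial differential equations.
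None of the solutions is differentially algebraic, and no holonomic first integral is independent of the Hamiltonian, whatever the size of its Pfaffian system.
The conditions hold for almost all linear-quadratic control problems with one quartic output penalty.
For single-integrator dynamics with a positive definite weight, they reduce to a Kalman rank condition, which is also necessary.
\end{abstract}

\section{Introduction}
Optimal feedback laws for nonlinear systems are obtained from the Hamilton-Jacobi equation (HJE).
For a linear-quadratic problem, a matrix equation gives an exact solution.
Once a term of higher degree is added, one usually settles for an approximation, such as a truncated power series~\cite{Lukes}.
It is natural to ask how far exact finite descriptions of solutions extend beyond the linear-quadratic case.

Geometric and algebraic approaches obtain such descriptions by adding equations to the HJE.
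The graph of the gradient of a solution can be cut out by first integrals of the Hamiltonian system~\cite{Sakamoto}, or, when the gradient is algebraic, by an involutive polynomial ideal~\cite{Ohtsuka}.
Iori~\cite{Iori} proposed searching for the first integrals among the solutions of a Pfaffian system associated with the Hamiltonian, and reduced this search to finitely many algebraic equations.
That work leaves three questions open: which Pfaffian system should be chosen, for which Hamiltonians the equations are solvable, and whether the stabilizing solution can be characterized by holonomic functions.

Several kinds of obstruction are known.
The theories of Ziglin~\cite{Ziglin} and of Morales-Ruiz, Ramis, and Sim\'o~\cite{MRS} exclude meromorphic integrability, but holonomic functions may be multivalued and have irregular singularities.
Katriel~\cite{Katriel} proved that generic polynomial flows are not differentially algebraic in their initial values.
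Stronger statements follow from the maximality of the Galois groupoid, which has been established for Painlev\'e equations~\cite{Casale,CantatLoray} and can be tested along an algebraic trajectory on a threefold~\cite{CasaleWeil}.
Such results concern the flow as a whole.
They do not by themselves exclude an exceptional solution of the HJE, whereas a control problem needs only one solution.

Two earlier results that do exclude exceptions are the closest to this study.
Bernstein and Lunts~\cite{BL,Lunts} showed that the zero set of a very general homogeneous Hamiltonian of degree at least four contains no smaller homogeneous involutive variety.
This concerns relations between the state and the gradient only, and their Hamiltonians are not quadratic in the costate.
Bl\'azquez-Sanz, Casale, and D\'iaz Arboleda~\cite{BCD} proved that a solution of the sixth Painlev\'e equation, regarded as a function of time and of the four parameters, satisfies no new algebraic partial differential equation (PDE).

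In this paper, a statement of the latter type is proved for explicit HJEs in every dimension $n\ge2$.
The Hamiltonians have one quartic term and satisfy the conditions of Definition~\ref{def:coupled}.
A small example is
\begin{equation}
(\partial_1v)^2+(\partial_2v)^2=2x_1^2-2x_1x_2+2x_2^2+x_1^4. \label{eq:small}
\end{equation}
For \emph{every} local analytic solution of~\eqref{eq:small}, the functions $x_1,x_2,v,\partial_2v,\partial_2^2v,\dots$ are algebraically independent.
In general, an algebraic PDE added to one of these HJEs removes either no solution or all of them (Theorem~\ref{thm:main}).
It follows that no choice of Pfaffian system makes the method of~\cite{Iori} succeed for them.
This remains true if nonlinear algebraic Pfaffian systems are allowed, and if the defining functions are not required to be first integrals (Theorem~\ref{thm:holonomic}).
To the author's knowledge, no polynomial optimal control problem with these properties was known.

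The proof needs neither an algebraic trajectory nor a classification of Lie pseudogroups.
It uses nonlinear monodromy, as in~\cite{CantatLoray}, computed to leading order by Melnikov-type integrals (cf.~\cite{MY}).
The passage to leading terms is modeled on Ziglin's argument~\cite{Ziglin}.

\paragraph*{Notations}
Throughout, $n\ge2$, $m\coloneqq n-1$, and $z=(x,p)\in\C^{2n}$.
Real analytic functions are extended to complex neighborhoods, and domains are connected.
We write $\partial_j=\partial/\partial x_j$ and $\partial^\alpha=\partial_1^{\alpha_1}\cdots\partial_n^{\alpha_n}$.
The Poisson bracket is $\{f,g\}=(\nabla_pf)^\T\nabla_xg-(\nabla_xf)^\T\nabla_pg$, and $X_f\coloneqq\{f,\cdot\}$ is the Hamiltonian vector field of $f$.
A change of coordinates is \emph{canonical} if it preserves the bracket.
The \emph{$k$-jet} of a map at a point consists of the point and the Taylor polynomial of order $k$ there.
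An \emph{algebraic PDE} for $v$ is a polynomial equation over $\C$ in $x$, $v$, and finitely many derivatives of $v$.
The letter $C$ denotes positive constants that may change from line to line.

\section{Hamilton-Jacobi Equation with One Quartic Term}
For a polynomial $h$ and a constant $E\in\C$, consider the HJE
\begin{equation}
h(x,\nabla v(x))=E. \label{eq:HJE}
\end{equation}
A \emph{solution} always means an analytic solution on some domain, however small.
Its graph $\Lambda_v\coloneqq\{(x,\nabla v(x))\}$ lies in $\Sigma\coloneqq\{h=E\}$, and $X_h$ is tangent to $\Lambda_v$.
A \emph{first integral} is a locally defined analytic function $f$ with $\{h,f\}=0$.
It is \emph{independent} of $h$ if $df\wedge dh\not\equiv0$.

The method of~\cite{Iori} seeks holonomic first integrals $f_2,\dots,f_n$ such that, near a point $\bar z$,
\begin{equation}
\begin{gathered}
\Lambda_v=\{h-E=f_2=\cdots=f_n=0\},\\
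\det[\nabla_ph\ \nabla_pf_2\ \cdots\ \nabla_pf_n](\bar z)\ne0.
\end{gathered}\label{eq:cut}
\end{equation}
The obstruction proved below applies to a larger class of functions.

\begin{definition}
An analytic function is \emph{differentially algebraic} if its partial derivatives of all orders generate a field of finite transcendence degree over $\C$.
\end{definition}

The derivatives of a holonomic function span a finite-dimensional vector space over the rational functions.
Hence, holonomic functions are differentially algebraic.
So are the components of solutions of nonlinear systems $\partial q/\partial z_j=A_j(z,q)$, $j=1,\dots,2n$, with rational right-hand sides.

Next, the class of Hamiltonians is specified.
Take canonical coordinates with positions $(y,w)\in\C\times\C^m$ and momenta $(\eta,\zeta)\in\C\times\C^m$, and put $W\coloneqq(w,\zeta)$.
Consider the normal form
\begin{equation}
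h=\tfrac12(\eta^2-y^4-ay^2)-y\lambda(W)+H(W), \label{eq:normal}
\end{equation}
where $a\in\C$, $\lambda$ is a linear form, and $H$ is a quadratic form.
Write the linear vector field $X_H$ as $LW$, and let $b$ be the constant vector $-X_\lambda$.
The Hamiltonian system is
\begin{equation}
\dot y=\eta,\quad \dot\eta=2y^3+ay+\lambda(W),\quad \dot W=LW+yb. \label{eq:sys}
\end{equation}
The linear forms $\lambda_j(W)\coloneqq\lambda(L^jW)$ satisfy
\begin{equation}
\{H,\lambda_j\}=\lambda_{j+1},\qquad \partial_bH=\lambda_1, \label{eq:ident}
\end{equation}
where $\partial_b=-\{\lambda,\cdot\}$ is the derivative in the direction $b$.

\begin{definition}\label{def:coupled}
A Hamiltonian is \emph{fully coupled} if, after multiplication by a nonzero constant and a complex linear canonical change of coordinates, it has the form~\eqref{eq:normal} with the following properties:
\begin{itemize}
\item[(A1)] $H$ is nondegenerate;
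\item[(A2)] $\lambda_0,\dots,\lambda_{2m-1}$ are linearly independent;
\item[(A3)] $H(b)\ne0$.
\end{itemize}
\end{definition}

Condition (A2) is the observability of the pair $(\lambda,L)$.
In Sections~\ref{sec:return}--\ref{sec:holonomic}, $h$ is fully coupled, and it is taken in the form~\eqref{eq:normal} whenever the coordinates $(y,\eta,W)$ are used.
Note that $h-E$ is irreducible.
Indeed, $2(h-E)=\eta^2-P(y,W)$, and $P(0,W)=2E-2H(W)$ is not a square by (A1).

\section{Return Maps at Infinity}\label{sec:return}
Far from the origin, $y$ can oscillate much faster than $W$ changes.
This section shows that the resulting return maps satisfy no common analytic relation.

A \emph{contact map} is here a germ $(W,\tau)\mapsto(\varphi(W),\tau+S(W))$ on $\C^{2m}\times\C$ that preserves the form $d\tau-\zeta^\T dw$.
The coordinate $\tau$ will carry the value of a solution.
A function $f(W)$ generates contact maps through the vector field
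\[
\xi_f\coloneqq X_f+(\zeta^\T\nabla_\zeta f-f)\,\partial_\tau,
\]
and $[\xi_f,\xi_g]=\xi_{\{f,g\}}$.

For $\eps\ne0$, introduce the scaled variables
\begin{equation}
\tilde y=\eps y,\quad\tilde\eta=\eps^2\eta,\quad\tilde W=\eps^2W,\quad\tilde\tau=\eps^4\tau. \label{eq:scale}
\end{equation}
The equation of $\Sigma$ becomes
\begin{equation}
\tilde\eta^2=\tilde y^4-2H(\tilde W)+2\eps\tilde y\lambda(\tilde W)+\eps^2a\tilde y^2+2\eps^4E. \label{eq:level}
\end{equation}
Where $\tilde\eta\ne0$, regard $K\coloneqq-\eps\tilde\eta$ as a function of $(\tilde y,\tilde W,\eps)$.
With $\tilde y$ as time and the standard bracket in $\tilde W$, system~\eqref{eq:sys} reads
\[
\frac{d\tilde W}{d\tilde y}=\frac{\eps L\tilde W+\eps^2\tilde yb}{\tilde\eta}=X_K.
\]

A \emph{base point} is a triple $(y_*,\eta_*,W_*)$ such that
\[
\eta_*^2=y_*^4-2H(W_*),\qquad y_*\eta_*H(W_*)\ne0.
\]
Fix one, and let $\gamma$ be a loop starting at $(y_*,\eta_*)$ on the punctured elliptic curve $\{\tilde\eta^2=\tilde y^4-2H(W_*),\ \tilde\eta\ne0\}$.
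Integrating $\xi_K$ along $\gamma$ gives a contact map $\Psi^\gamma_\eps$, called a \emph{return map}.
It is analytic for $(\eps,\tilde W)$ near $(0,W_*)$, and $\Psi_0^\gamma$ is the identity.
Concatenation of loops corresponds to composition.
Tildes are omitted in the rest of this section.

\begin{lemma}\label{lem:loops}
There are loops $\gamma_1,\gamma_2$ such that
\[
\Psi_\eps^{\gamma_j}=\mathrm{id}+\eps^j\xi_{g_j}+O(\eps^{j+1})\quad(j=1,2),
\]
where $g_1$ and $g_2$ are nonzero constant multiples of $H^{3/4}$ and $\lambda$, respectively.
\end{lemma}
\begin{proof}
Put $\eta_0\coloneqq(y^4-2H(W))^{1/2}$.
By~\eqref{eq:level}, $K=\eps K_1+\eps^2K_2+O(\eps^3)$, where $K_1=-\eta_0$ and $K_2=-y\lambda/\eta_0$.
The fields $\xi_{K_1}$ at different times commute, because $K_1$ depends on $W$ only through $H$.
With $I_j\coloneqq\oint_\gamma K_j\,dy$, Picard iteration therefore shows that $\Psi_\eps^\gamma$ acts on functions as
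\[
1+\eps\xi_{I_1}+\eps^2\left(\xi_{I_2}+\tfrac12\xi_{I_1}^2\right)+O(\eps^3).
\]

The substitution $y\mapsto(H/H(W_*))^{1/4}y$ shows that $I_1$ is a constant multiple of $H^{3/4}$.
Its derivative with respect to $H$ is $\oint_\gamma dy/\eta_0$.
The holomorphic differential of an elliptic curve has a nonzero period, which gives $\gamma_1$.

Let $\gamma_2$ go out to large $|y|$, run once around a circle centered at $0$, and return along the same path.
On the circle, $\eta_0=\pm y^2(1-Hy^{-4}+\cdots)$ is even in $y$.
Thus, $I_1=0$ and $I_2=\mp2\pi\ii\lambda$.
\end{proof}

Let $\g$ be the Lie algebra of germs at $W_*$ generated by $H^{3/4}$ and $\lambda$ under the Poisson bracket.

\begin{lemma}\label{lem:jets}
For every $k$, each $k$-jet of a function at $W_*$ is the $k$-jet of an element of $\g$.
\end{lemma}
\begin{proof}
Let $\g_k$ be the space of $k$-jets of elements of $\g$.
Let $\bar\g$ be the set of germs whose $k$-jet lies in $\g_k$ for every $k$.
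This is again a Lie algebra.

Put $\kappa\coloneqq H(b)$, which is nonzero by (A3).
By~\eqref{eq:ident},
\[
H(W+\sigma b)^{3/4}=(\kappa\sigma^2+\sigma\lambda_1+H)^{3/4}.
\]
The Taylor coefficients of this function at $\sigma=0$ are $\partial_b^jH^{3/4}/j!\in\g$.
Hence, its $k$-jet at $W_*$ lies in the finite-dimensional space $\g_k$ for small $\sigma$.
It stays there under analytic continuation to large $\sigma$ along a path avoiding the zeros of $H(W_*+\sigma b)$.
For large $\sigma$, the function is a nonzero scalar multiple of
\[
\Bigl(1+\frac{\lambda_1}{\kappa\sigma}+\frac{H}{\kappa\sigma^2}\Bigr)^{3/4}
=1+\frac{3}{4\kappa}\Bigl(\frac{\lambda_1}{\sigma}+\frac{H'}{\sigma^2}\Bigr)+\cdots,
\]
where $H'\coloneqq H-\lambda_1^2/(8\kappa)$.
It follows that $\lambda_1,H'\in\bar\g$.
Since $\{H',\lambda_j\}-\lambda_{j+1}$ is a constant multiple of $\lambda_1$, every $\lambda_j$ lies in $\bar\g$.
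By (A2), $\bar\g$ contains all linear forms.
Taking brackets with them shows that $\bar\g$ contains all partial derivatives of $H^{3/4}$.

Suppose that some $\g_k$ is a proper subspace.
Then a nonzero differential operator $\mathcal P$ with constant coefficients satisfies $(\mathcal Pf)(W_*)=0$ for all $f\in\bar\g$.
Applying this to the derivatives of $H^{3/4}$ gives $\mathcal PH^{3/4}\equiv0$.

By (A1), there are linear coordinates in which $H$ is the sum of the $2m$ squares; let $\Delta$ be their Laplacian.
The constant-coefficient operators that annihilate $H^{3/4}$ form a nonzero ideal, which is invariant under dilations and under the complex orthogonal group.
Together, these transformations act transitively on the nonisotropic vectors.
The zero set of the ideal therefore consists of isotropic vectors, and the Nullstellensatz puts a power of $\Delta$ in the ideal.
However,
\[
\Delta H^s=4s(s+m-1)H^{s-1},
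\]
and the coefficient is nonzero for every noninteger $s$.
This is a contradiction.
\end{proof}

Let $\mathbb P_k$ be the set of $k$-jets at $(W_*,0)$ of contact maps, with arbitrary target.
A contact map is determined by the symplectic germ $\varphi$ and the arbitrary number $S(W_*)$.
Thus, $\mathbb P_k$ is the product of $\C$ and the manifold of $k$-jets of symplectic germs.
Its tangent space at the identity consists of the $k$-jets of the fields $\xi_f$, and such a jet depends only on the $(k+1)$-jet of $f$.
The return maps act on $\mathbb P_k$ near the identity by composition on the left.

\begin{lemma}\label{lem:dense}
Let $(\mathbb M,s_*)$ be either $(\C^{2m},W_*)$ or $(\mathbb P_k,\mathrm{id})$.
Let $r\ge1$ be an integer, and let $(\nu_l,s_l)\to(0,s_*)$ in $\C\times\mathbb M$ with $\nu_l\ne0$.
Suppose that an analytic germ $N$ at $(0,s_*)$ satisfies, for each loop $\gamma$,
\begin{equation}
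N\bigl(\nu_l,\Psi^\gamma_{\nu_l^r}(s_l)\bigr)=0\quad\text{for all large }l. \label{eq:vanish}
\end{equation}
Then, $N\equiv0$.
\end{lemma}
\begin{proof}
The germs with this property form a vector space $\mathcal I$.
It is closed under composition with each $\Psi^\gamma_{\nu^r}$, and under division by $\nu$ whenever the quotient is analytic.
Let $\mathcal I_0\coloneqq\{N(0,\cdot)\mid N\in\mathcal I\}$.
The constant loop shows that every element of $\mathcal I_0$ vanishes at $s_*$.

For $N\in\mathcal I$ and $j=1,2$, Lemma~\ref{lem:loops} shows that
\[
\nu^{-rj}\bigl[N(\nu,\Psi^{\gamma_j}_{\nu^r}(s))-N(\nu,s)\bigr]
\]
belongs to $\mathcal I$ and equals $\xi_{g_j}N(0,\cdot)$ at $\nu=0$.
Hence, $\mathcal I_0$ is stable under $\xi_f$ for all $f\in\g$.
By Lemma~\ref{lem:jets}, these fields span the tangent space of $\mathbb M$ at $s_*$.
If $\mathcal I_0$ had a nonzero element, take one with the least order of vanishing at $s_*$.
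One of the fields would lower this order, which is impossible.
Therefore, $\mathcal I_0=0$.
Every element of $\mathcal I$ is then divisible by all powers of $\nu$, so $\mathcal I=0$.
\end{proof}

\section{Algebraic Relations among Derivatives of Solutions}
Algebraic relations are excluded in two stages.
The first concerns $x$ and $\nabla v$.
Its difficulty is to show that the Zariski closure of $\Lambda_v$ reaches the region where the return maps are defined.
The second stage treats $v$ and its higher derivatives.

\subsection{Relations between State and Gradient}
In this subsection, $Z\subset\Sigma$ is an irreducible closed algebraic set with $\dim Z\ge n$.
It is assumed to be \emph{invariant}, that is, its ideal is stable under $X_h$.
A complex trajectory that starts in $Z$ then stays in $Z$.

\begin{lemma}\label{lem:escape}
The function $|y|/(1+|W|)$ is unbounded on $Z$.
\end{lemma}
\begin{proof}
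Suppose that $|y|\le C(1+|W|)$ on $Z$.
Consider the trajectory through any point of $Z$, and put $\rho\coloneqq1+|W(0)|$.
By~\eqref{eq:sys} and Gronwall's inequality along rays in complex time, $|W(t)|+|y(t)|\le C\rho\exp(C|t|)$.
The equation $h=E$ then bounds $\eta$ on each disc of existence, so the trajectory is entire.

Cauchy's estimate gives $|\ddot y|\le C\rho$ for $|t|\le2$.
Since $2y^3=\ddot y-ay-\lambda(W)$, we obtain $|y|\le C\rho^{1/3}$ on this disc.
Define
\[
Y_j\coloneqq X_h^jy,\qquad\Phi\coloneqq(Y_0,\dots,Y_{2m+1}).
\]
A second use of Cauchy's estimate yields
\begin{equation}
|\Phi|^3\le C(1+|W|)\quad\text{on }Z. \label{eq:cube}
\end{equation}

On the other hand, differentiate $\lambda(W)=Y_2-aY_0-2Y_0^3$ along~\eqref{eq:sys}.
For $0\le j\le2m-1$, this gives
\begin{equation}
\lambda_j(W)=-2X_h^j(y^3)+(\text{linear form in }\Phi), \label{eq:observe}
\end{equation}
where $X_h^j(y^3)$ is a linear combination of products $Y_{j_1}Y_{j_2}Y_{j_3}$ with $j_1+j_2+j_3=j$.
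By (A2), $W$ is a polynomial in $\Phi$, as are $y=Y_0$ and $\eta=Y_1$.
Thus, $\Phi$ is a polynomial automorphism of $\C^{2n}$, and $\Phi(Z)$ is closed of dimension at least $m+1$.

The part at infinity of the projective closure of $\Phi(Z)$ has dimension at least $m$.
It therefore meets the linear space $Y_0=\cdots=Y_{m-1}=0$.
Hence, there is a sequence in $Z$ along which $|\Phi|\to\infty$ and $Y_j=o(|\Phi|)$ for $j<m$.
Each product in~\eqref{eq:observe} has a factor with index less than $m$, because $j<3m$.
Consequently, $W=o(|\Phi|^3)$ along the sequence, which contradicts~\eqref{eq:cube}.
\end{proof}

\begin{lemma}\label{lem:reach}
There are a base point $(y_*,\eta_*,W_*)$, nonzero numbers $\eps_l\to0$, and points $(y_l,\eta_l,W_l)\in Z$ such that
\[
\eps_ly_l=y_*,\quad\eps_l^2\eta_l\to\eta_*,\quad\eps_l^2W_l\to W_*.
\]
\end{lemma}
\begin{proof}
Consider the region $|y|^2\ge C_0(1+|W|)$, where $C_0\ge1$ is a constant.
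On $\Sigma$, in this region,
\[
|\eta^2/y^4-1|\le C(1+|W|)/|y|^2,
\]
with $C$ independent of $C_0$.
Fix $C_0$ so that the right-hand side is at most $1/2$.
Then $\Sigma$ has two sheets over the region, and~\eqref{eq:sys} gives
\begin{equation}
\frac{dW}{dy}=\pm\frac by+O\!\left(\frac{1+|W|}{|y|^2}\right), \label{eq:log}
\end{equation}
where the sign depends on the sheet.

By Lemma~\ref{lem:escape}, $Z$ contains a sequence along which $R\coloneqq|y|\to\infty$ and $\rho\coloneqq1+|W|=o(R)$.
We may assume that it lies on one sheet.
For each of its points, choose $\Theta$ within $2\pi$ of $\sqrt{R\rho}$ such that $y\exp(\ii\Theta)=R$.
Then,
\[
\rho+\log R=o(\Theta),\qquad\Theta=o(R).
\]
Put $y_*\coloneqq\sqrt{C_0(2+|b|)}$.
Continue the trajectory along the circle $|y|=R$ through the angle $\Theta$, and then along the real axis from $R$ down to $y_*\sqrt\Theta$.

As long as $1+|W|\le(2+|b|)\Theta$, the trajectory remains in the region.
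The integral of the error term in~\eqref{eq:log} is then
\[
O\bigl(\Theta(\Theta/R+\Theta^{-1/2})\bigr)=o(\Theta).
\]
The integral of $b/y$ is $\ii\theta b+O(\log R)$, where $\theta\le\Theta$ is the angle traversed.
Thus, $1+|W|\le(|b|+o(1))\Theta$.
For points far enough along the sequence, the assumed bound is never reached, and the continuation exists along the whole path.

At the endpoint, $W=\pm\ii\Theta b+o(\Theta)$.
Take $\eps=\Theta^{-1/2}$ and $W_*=\pm\ii b$, so that $H(W_*)=-H(b)\ne0$ by (A3).
Along a subsequence, $\eps^2\eta$ converges to some $\eta_*$, which is nonzero because $|\eta^2/y^4-1|\le1/2$.
Finally,~\eqref{eq:level} gives $\eta_*^2=y_*^4-2H(W_*)$.
\end{proof}

\begin{theorem}\label{thm:variety}
Let $h$ be fully coupled and $E\in\C$.
The only invariant irreducible closed algebraic subset of $\Sigma$ of dimension at least $n$ is $\Sigma$ itself.
In particular, $\Lambda_v$ is Zariski dense in $\Sigma$ for every solution $v$ of~\eqref{eq:HJE}.
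\end{theorem}
\begin{proof}
If $Z\ne\Sigma$, then $\dim Z<2n-1$, and a nonzero polynomial $G(y,W)$ vanishes on $Z$.
Take the data of Lemma~\ref{lem:reach}.
For a large integer $M$,
\[
N(\eps,\tilde W)\coloneqq\eps^MG(y_*/\eps,\tilde W/\eps^2)
\]
is a polynomial, and it is nonzero because $y_*\ne0$.
For any loop $\gamma$ and all large $l$, the trajectory through $(y_l,\eta_l,W_l)$ can be continued along $\gamma$ in the scaled variables.
It stays in $Z$.
Hence, \eqref{eq:vanish} holds with $r=1$, $\nu_l=\eps_l$, and $s_l=\eps_l^2W_l$, which contradicts Lemma~\ref{lem:dense}.
The last assertion follows because the Zariski closure of $\Lambda_v$ is irreducible, invariant, and of dimension at least $n$.
\end{proof}

\subsection{Extension to Derivatives of All Orders}
Fix $k\ge2$.
Let $\mathbb J$ be the affine space of $k$-jets of functions of $w$, with coordinates $s=(w,(\tau_\beta)_{|\beta|\le k})$.
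Write $W(s)$ for the pair formed by $w$ and the first derivatives.

A contact map acts on a function $\chi(w)$ by moving the graph $\{(w,\nabla\chi(w),\chi(w))\}$.
For $g\in\mathbb P_k$ and a jet $s$ with $W(s)=W_*$, let $D(g,s)$ be the Jacobian determinant of the new $w$ with respect to the old $w$ along this graph.
When $D(g,s)\ne0$, the moved graph defines a jet $g\cdot s\in\mathbb J$.
By the chain rule, its coordinates are polynomials in $(g,s)$ divided by powers of the polynomial $D(g,s)$.

\begin{lemma}\label{lem:normal}
Let $v(y,w)$ be a solution of the HJE in the coordinates of~\eqref{eq:normal}.
Then, $y$, $w$, and $\partial_w^\beta v$ $(|\beta|\le k)$ are algebraically independent over $\C$.
\end{lemma}
\begin{proof}
Suppose that a nonzero polynomial $G(y,s)$ vanishes on the $k$-jets of the functions $v(y,\cdot)$.
Together with $\eta=\partial_yv$, which is not identically zero by Theorem~\ref{thm:variety}, these jets give a submanifold of the variety
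\[
\{(y,\eta,s)\mid(y,\eta,W(s))\in\Sigma,\ \eta\ne0\}.
\]
Let $Z_k$ be its Zariski closure in this variety.
Then $G$ vanishes on $Z_k$.

Locally, the HJE reads $\partial_yv=\eta(y,w,\nabla_wv)$.
By the method of characteristics, the flow of $\xi_{-\eta}$, with $y$ as time, carries the graphs of the functions $v(y,\cdot)$ into one another.
The induced vector field on jets has coefficients polynomial in $y$, $s$, and $\eta^{\pm1}$, and it is tangent to the jets of $v$.
It therefore preserves $Z_k$.
The scaling~\eqref{eq:scale}, extended by $\tilde\tau_\beta=\eps^{4-2|\beta|}\tau_\beta$, turns this flow into that of $\xi_K$.

First, a curve in $Z_k$ is selected.
By Theorem~\ref{thm:variety}, the image of $Z_k$ in the $(y,W)$-space is dense, so it contains a nonempty Zariski open set $O$.
Choose $(y_*,W_*)\in O$ with
\[
y_*H(W_*)\bigl(y_*^4-2H(W_*)\bigr)\ne0.
\]
The point $(y_*/\eps,W_*/\eps^2)$ lies in $O$ for $\eps=1$, and hence for all but finitely many $\eps$.
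Lift this curve to an algebraic curve in $Z_k$ and take a Puiseux parametrization $\eps=\nu^r$ at $\eps=0$.
In the scaled variables, we obtain a jet $\tilde s(\nu)$ that is meromorphic at $\nu=0$ and satisfies $W(\tilde s(\nu))=W_*$.
By~\eqref{eq:level}, $\tilde\eta$ tends to a number $\eta_*$ for which $(y_*,\eta_*,W_*)$ is a base point.

The jet $\tilde s(\nu)$ may diverge, so Lemma~\ref{lem:dense} is applied on $\mathbb P_k$ rather than on $\mathbb J$.
Let $G_\eps(\tilde s)$ denote $G(y_*/\eps,s)$ written in the scaled variables.
It is a nonzero polynomial in $\tilde s$ for small $\eps\ne0$.
Define
\[
N(\nu,g)\coloneqq\nu^{M'}D(g,\tilde s(\nu))^M\,G_{\nu^r}(g\cdot\tilde s(\nu)).
\]
Choose $M$, and then $M'$, so large that $N$ is analytic at $(0,\mathrm{id})$ and vanishes wherever $\nu\ne0$ and $D=0$.

The germ $N$ is nonzero.
Indeed, translations of $w$ and additions of polynomials to $\chi(w)$ are induced by contact maps with $D=1$.
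For fixed small $\nu\ne0$, those close to the identity move $\tilde s(\nu)$ over an open subset of $\mathbb J$, on which $G_{\nu^r}$ cannot vanish identically.

Finally, fix a loop $\gamma$ and a sufficiently small $\nu\ne0$.
The flow of $\xi_K$ along $\gamma$ gives jets $g(\tilde y)\in\mathbb P_k$ that are analytic in $\tilde y$ along the path.
The determinant $D(g(\tilde y),\tilde s(\nu))$ starts at $1$, so $g(\tilde y)\cdot\tilde s(\nu)$ is meromorphic along the path.
Near the start, it is a trajectory in $Z_k$, and $G$ vanishes on it.
By analytic continuation, $G$ vanishes on it throughout.
Whether or not $D$ is zero at the endpoint, it follows that $N(\nu,\Psi^\gamma_{\nu^r}(\mathrm{id}))=0$.
Lemma~\ref{lem:dense} with $s_l=\mathrm{id}$ now gives $N\equiv0$, a contradiction.
\end{proof}

The main result follows by returning to the original coordinates.

\begin{theorem}\label{thm:main}
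Let $h$ be fully coupled and $E\in\C$, and number the coordinates so that $h$ depends on $p_1$.
For every solution $v$ of~\eqref{eq:HJE}, the functions
\begin{equation}
x_1,\dots,x_n,\qquad\partial^\alpha v\quad(\alpha_1=0), \label{eq:free}
\end{equation}
including $v$ itself, are algebraically independent over $\C$.
Moreover, an algebraic PDE that is satisfied by one solution of~\eqref{eq:HJE} is satisfied by all of them.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:variety}, $\Lambda_v$ has a point where $\dot y=\eta\ne0$.
Near this point, $(y,W)$ are coordinates on $\Sigma$, and the slice of $\Lambda_v$ at constant $y$ is a Lagrangian submanifold of the $W$-space.
A linear canonical change of $W$ makes this slice a graph over $w$ and preserves (A1)--(A3).
Then $(y,w)$ are local coordinates on $\Lambda_v$.
The forms $\eta\,dy+\zeta^\T dw$ and $p^\T dx$ differ by the differential of a quadratic form in $z$.
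Adding this quadratic form to $v$ gives a solution $\hat v(y,w)$ in the coordinates of~\eqref{eq:normal}, with the same graph.

Let $\mathbb F_k$ be the field of functions on $\Lambda_v$ generated over $\C$ by $x$ and the derivatives of $v$ of order at most $k$.
Define $\hat{\mathbb F}_k$ in the same way from $(y,w)$ and $\hat v$.
Both $\mathbb F_1$ and $\hat{\mathbb F}_1$ are generated by $z$ and $v$.
The Jacobian matrix between the two coordinate systems on $\Lambda_v$, and its inverse, have entries in both $\mathbb F_2$ and $\hat{\mathbb F}_2$.
The chain rule and induction give $\mathbb F_k=\hat{\mathbb F}_k$ for all $k\ge1$.
By Lemma~\ref{lem:normal}, for $k\ge2$,
\begin{equation}
\operatorname{tr.deg}_{\C}\mathbb F_k\ge n+\binom{k+m}{m}. \label{eq:count}
\end{equation}

By Theorem~\ref{thm:variety}, the only polynomials that vanish on $\Lambda_v$ are the multiples of $h-E$.
Thus, $\partial_1v$ is algebraic over $\C(x,\partial_2v,\dots,\partial_nv)$, and $\partial h/\partial p_1\not\equiv0$ on $\Lambda_v$.
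Differentiating~\eqref{eq:HJE} expresses each derivative of order at most $k$ as a rational function of $\partial_1v$ and of the functions~\eqref{eq:free} with $|\alpha|\le k$.
This expression does not depend on the solution, and its denominator is a power of $\partial h/\partial p_1$.
The number of functions~\eqref{eq:free} with $|\alpha|\le k$ equals the right-hand side of~\eqref{eq:count}, so they are algebraically independent.

Substitute these expressions into an algebraic PDE satisfied by $v$, and clear the denominators.
The result is a polynomial relation between $\partial_1v$ and the independent functions~\eqref{eq:free}.
By Gauss's lemma, it is a multiple of the irreducible polynomial $h-E$.
Therefore, the PDE holds for every solution.
\end{proof}

\section{Nonexistence of Holonomic First Integrals}\label{sec:holonomic}
A differentially algebraic constraint on $\Lambda_v$ would leave only $O(k^{n-2})$ independent derivatives of order at most $k$.
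By Theorem~\ref{thm:main}, their number grows like $k^{n-1}$.
This comparison gives the following result.

\begin{theorem}\label{thm:holonomic}
Let $h$ be fully coupled and $E\in\C$.
\begin{itemize}
\item[(i)] No solution of~\eqref{eq:HJE} is differentially algebraic.
\item[(ii)] Let $v$ be a solution and $\bar z\in\Lambda_v$ with $\nabla_ph(\bar z)\ne0$.
If a differentially algebraic function $F$, analytic at $\bar z$, vanishes on $\Lambda_v$ near $\bar z$, then it vanishes on $\Sigma$ near $\bar z$.
\item[(iii)] No differentially algebraic first integral is independent of $h$.
\end{itemize}
\end{theorem}
\begin{proof}
Assertion (i) holds because the family~\eqref{eq:free} is infinite.

For (ii), assume that $\partial h/\partial p_1(\bar z)\ne0$, and use $(x,p_2,\dots,p_n)$ as coordinates on $\Sigma$.
Let $\mathcal A$ be the $\C$-algebra generated by $z$, $(\partial h/\partial p_1)^{-1}$, and all derivatives of $F$.
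It has finite transcendence degree, and its restriction to $\Sigma$ is closed under the coordinate derivatives.
Its restriction to $\Lambda_v$ generates a field $\mathbb K$ of some finite transcendence degree $d$.

Suppose that $F|_\Sigma\not\equiv0$.
Then some derivative of $F|_\Sigma$ with respect to $p_2,\dots,p_n$ does not vanish identically on $\Lambda_v$.
Taking one of least order and renumbering, we find $G\in\mathcal A|_\Sigma$ with
\[
G(x,\partial_2v,\dots,\partial_nv)=0,\qquad\frac{\partial G}{\partial p_2}\Big|_{\Lambda_v}\not\equiv0.
\]
Apply $\partial^\alpha$ to this equation, where $\alpha_1=0$ and $|\alpha|\ge1$.
The result expresses
\[
\sum_{j\ge2}\frac{\partial G}{\partial p_j}\,\partial^\alpha\partial_jv
\]
as a polynomial over $\mathbb K$ in the $\partial^\beta v$ with $\beta_1=0$ and $|\beta|\le|\alpha|$.
Use induction on $|\beta|$ and then on $\beta_2$.
Every $\partial^\beta v$ with $\beta_1=0$ and $|\beta|\le k$ is found to lie in the field generated over $\mathbb K$ by those with $\beta_1=\beta_2=0$ and $|\beta|\le k$.
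Theorem~\ref{thm:main} then implies
\[
\binom{k+m}{m}\le d+\binom{k+m-1}{m-1},
\]
which is false for large $k$.

For (iii), work in the coordinates of~\eqref{eq:normal}; linear changes preserve differential algebraicity.
Let $f$ be a differentially algebraic first integral with $df\wedge dh\ne0$ at a point where $\eta\ne0$.
On the level set of $h$ through this point, $f$ is a nonconstant function of $(y,W)$.
It cannot depend on $y$ alone, since $\dot y\ne0$.
After moving the point and making a linear canonical change of $W$, we have $\partial f/\partial\zeta_1\ne0$ there.
Let $\bar y$ and $\bar f$ be the values of $y$ and $f$ at the point.

The Cauchy-Kovalevskaya theorem gives a function $\chi(w)$ with $f(\bar y,w,\nabla\chi)=\bar f$ whose graph passes through the point.
It also gives a solution $v$ of the HJE on this level with $v(\bar y,\cdot)=\chi$.
Since $f$ is constant along trajectories, $f-\bar f$ vanishes on $\Lambda_v$.
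By (ii), $f$ is locally constant on the level set, a contradiction.
\end{proof}

By (ii), the description~\eqref{eq:cut} is impossible even if only one of $f_2,\dots,f_n$ is required to be holonomic.
By (iii), the algebraic equations of~\cite{Iori} have no solution satisfying their determinant condition, for any zero-dimensional ideal that annihilates a fully coupled $h$.

\section{Examples in Optimal Control}
First, consider $\dot x=u$ with the running cost $\frac12(|u|^2+x^\T Qx+x_1^4)$.
Up to sign, its Hamiltonian is $h=\frac12(p^\T p-x^\T Qx-x_1^4)$, and its HJE is
\begin{equation}
(\nabla v)^\T\nabla v=x^\T Qx+x_1^4. \label{eq:eikonal}
\end{equation}
Let $e_1$ be the first unit vector.

\begin{corollary}\label{cor:kalman}
Let $n\ge2$, and let $Q$ be real, symmetric, and positive definite.
The following are equivalent:
\begin{itemize}
\item[(a)] $\operatorname{rank}[e_1\ Qe_1\ \cdots\ Q^{n-1}e_1]=n$;
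\item[(b)] $h$ is fully coupled;
\item[(c)] all solutions of~\eqref{eq:eikonal} satisfy the same algebraic PDEs;
\item[(d)] no holonomic first integral is independent of $h$.
\end{itemize}
\end{corollary}
\begin{proof}
Write $x=(y,w)$ and $Q=\left[\begin{smallmatrix}a&q^\T\\q&Q_0\end{smallmatrix}\right]$.
Then $h$ has the form~\eqref{eq:normal}, with
\[
\lambda=q^\T w,\quad H=\tfrac12(\zeta^\T\zeta-w^\T Q_0w),\quad b=(0,q).
\]
Condition (A1) holds because $Q_0$ is positive definite.
Condition (a) says that $q,Q_0q,\dots,Q_0^{m-1}q$ are linearly independent.
It implies (A2), since $\lambda_{2j}=q^\T Q_0^jw$ and $\lambda_{2j+1}=q^\T Q_0^j\zeta$.
It also implies (A3), since $H(b)=|q|^2/2$.
Thus, (a) implies (b), and (b) implies (c) and (d) by Theorems~\ref{thm:main} and~\ref{thm:holonomic}.

If (a) fails, $Q$ has a real unit eigenvector $\omega\perp e_1$, with an eigenvalue $\mu>0$.
The polynomial $(\omega^\T p)^2-\mu(\omega^\T x)^2$ is a first integral independent of $h$, so (d) fails.
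The variable $\omega^\T x$ separates, giving solutions $\pm\frac12\sqrt\mu(\omega^\T x)^2+v_0$, where $v_0$ depends only on the orthogonal variables.
The PDE $\omega^\T\nabla v=\sqrt\mu\,\omega^\T x$ holds for only one of the two signs, so (c) fails.
\end{proof}

Condition (a) holds for the tridiagonal matrix with $2$ on the diagonal and $-1$ next to it.
This gives an example with integer coefficients in every dimension $n\ge2$, and~\eqref{eq:small} is the case $n=2$.
Its stabilizing solution is analytic at the origin~\cite{Lukes}, so Theorems~\ref{thm:main} and~\ref{thm:holonomic} apply to it.
If the term $-2x_1x_2$ is deleted from~\eqref{eq:small}, the stabilizing solution becomes, up to a constant,
\[
\tfrac13(x_1^2+2)^{3/2}+x_2^2/\sqrt2 .
\]
The example solved in~\cite{Iori} is likewise a sum of two uncoupled Hamiltonians.
By Corollary~\ref{cor:kalman}, restoring an arbitrarily small nonzero multiple of $x_1x_2$ removes every differentially algebraic solution.

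For $\dot x=u$ with a nonnegative polynomial state cost and the input cost $\frac12|u|^2$, neither the dimension nor the degree of~\eqref{eq:small} can be lowered.
If $n=1$, the gradient of every solution is algebraic.
If the degree is less than four, the state cost is at most quadratic, and the variables separate after a rotation.

Next, consider $\dot x=Ax+Bu$ with the running cost $\frac12(|u|^2+x^\T Qx+(c^\T x)^4)$.
Its Hamiltonian is
\begin{equation}
h=p^\T Ax-\tfrac12p^\T BB^\T p+\tfrac12x^\T Qx+\tfrac12(c^\T x)^4. \label{eq:LQ}
\end{equation}

\begin{corollary}
Fix $n\ge2$ and any positive number of inputs.
For all real $(A,B,Q,c)$, with $Q$ symmetric, outside a proper algebraic subset, the Hamiltonian~\eqref{eq:LQ} is fully coupled.
\end{corollary}
\begin{proof}
Assume that $\mu\coloneqq-|B^\T c|^2\ne0$.
The linear forms $y'\coloneqq c^\T x$ and $\eta'\coloneqq\{h,y'\}/\mu$ satisfy $\{\eta',y'\}=1$.
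Complete them to linear canonical coordinates $(y',\eta',W)$.
Since $\partial h/\partial\eta'=\{h,y'\}=\mu\eta'$,
\[
h=\tfrac12\mu\eta'^2+\tfrac12y'^4+(\text{quadratic form in }y',W).
\]
Put $y'=\sigma y$ and $\eta'=\eta/\sigma$, where $\sigma^6=-\mu$.
Then $\sigma^2h/\mu$ has the form~\eqref{eq:normal}.
This last scaling multiplies $H$ and $\lambda$ by nonzero constants and does not affect (A1)--(A3).
By the symplectic Gram-Schmidt process, $W$ can be chosen rationally in the data and regular at any prescribed data with $\mu\ne0$.
Conditions (A1)--(A3) then require certain rational functions of the data to be nonzero.
It therefore suffices to satisfy them once.

Take $c=e_1$ and $B=[e_1\ 0\ \cdots\ 0]$.
Let $(Ax)_1=0$, $(Ax)_j=x_1+jx_j$ for $j\ge2$, and $x^\T Qx=2x_1\sum_{j\ge2}x_j$.
Then $-h$ has the form~\eqref{eq:normal} with
\[
\lambda=\sum_{j\ge2}(x_j+p_j),\qquad H=-\sum_{j\ge2}jx_jp_j.
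\]
The matrix $L$ is diagonal with the distinct nonzero eigenvalues $\pm j$, and all coefficients of $\lambda$ are nonzero.
This gives (A1) and (A2).
Finally, $H(b)=\sum_{j\ge2}j\ne0$.
\end{proof}

A proper algebraic subset has measure zero, so the corollary covers almost all problems with a positive definite $Q$.

\section{Conclusion}
For fully coupled Hamiltonians, every analytic solution of the HJE was shown to satisfy only those algebraic PDEs that all solutions satisfy.
This class contains almost all linear-quadratic problems with $n\ge2$ and one quartic output penalty.
For these problems, the questions left in~\cite{Iori} have negative answers.
No zero-dimensional ideal supplies the required first integrals, and no solution, stabilizing or not, can be described in the form~\eqref{eq:cut} by holonomic functions.

For~\eqref{eq:eikonal} with a positive definite weight, the rank condition is necessary and sufficient.
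For the general normal form, it remains open whether (A1) and (A3) can be dropped.
Penalties of degree greater than four also remain to be treated, because the logarithmic term in~\eqref{eq:log} is then absent.

\end{document}
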